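\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts,geometry}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Cartel Stability on a Random Quality Ladder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note determines how the power of a cartel that freezes market shares depends on the number of firms, $n$. Qualities are drawn independently from a density bounded above and away from zero. The market is covered, tastes are uniform, cheating triggers Nash reversion, and unit cost is smooth and strongly convex in quality, with slopes that span exactly the range of tastes. As $n$ grows, the largest sustainable overcharge is of order $n^{-3}$ for each fixed discount factor below $2/3$, and of order $n^{-5/2}$ for each fixed discount factor from $2/3$ upward. A second jump occurs when the discount factor comes within $n^{-1/6}$ of one. The critical discount factor for full collusion lies at a distance of order $n^{-7/6}$ from one, rather than the familiar $1/n$.
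\medskip

\noindent\textbf{Keywords:} \textit{Cartel Stability, Number of Firms, Random Spacings, Vertical Differentiation.}
\end{abstract}

\maketitle

\section{Introduction}

This note asks how much a cartel that maintains pre-collusive market shares can achieve when it has many members of different quality. Bos and Marini (2019) study this agreement in the model of Mussa and Rosen (1978). They show that all prices rise by the same amount, and that the constraint on this amount comes from the firm with the lowest competitive margin. A single member, however small, thus limits the overcharge on every unit sold.

With many firms, the strength of such a cartel is therefore a question about extremes. The usual device of spacing products evenly removes the irregularities that matter here. We let qualities be random instead, and ask how weak the weakest member is likely to be.

Earlier work on collusion with vertical differentiation does not address this question. H\"{a}ckner (1994) and Symeonidis (1999) compare the incentives of two sellers. Later contributions treat coalition formation (Bos, Marini and Saulle, 2020), segmented markets (Bos and Marini, 2022) and captive buyers (Bos, Cesi and Marini, 2025). For homogeneous goods, equal sharing gives the textbook critical discount factor $1-1/n$ (Tirole, 1988), Vasconcelos (2005) stresses the incentives of small members, and K\"{u}hn (2012) studies fragmentation under capacity constraints. Gabaix et al.\ (2016) apply extreme value theory to competitive mark-ups with many firms. Their firms are symmetric, and the extremes are those of taste shocks.

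In the following, qualities are independent draws from a density bounded above and away from zero. Costs are smooth and strongly convex in quality, and the range of qualities coincides with the range that is efficient for some buyer. We retain the uniform tastes, covered market and grim-trigger punishments of Bos and Marini (2019). Their deviation payoff presumes that a cheater's neighbors keep some customers. We also allow for price cuts that eliminate rivals.\footnote{Such cuts are familiar from duopoly models; see Chang (1991).} With discount factor $\delta$, the largest sustainable overcharge then has the following order in probability:
\[
\begin{array}{ll}
n^{-3} & \text{for fixed }\delta<2/3,\\[2pt]
n^{-5/2}(1-\delta)^{-2} & \text{for }\delta\geq 2/3\text{ and }1-\delta\gg n^{-1/6},\\[2pt]
n^{-7/3}(1-\delta)^{-2} & \text{for }n^{-7/6}\ll 1-\delta\ll n^{-1/6},\\[2pt]
1 & \text{for }1-\delta\ll n^{-7/6}.
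\end{array}
\]
With evenly spaced qualities, the order is $\min\{1,n^{-2}(1-\delta)^{-2}\}$ in all four ranges, and neither jump occurs.

The threshold $2/3$ comes from a property of the competitive equilibrium: removing one rival at unchanged prices never triples a firm's sales, although it may come arbitrarily close. For a fixed discount factor below $2/3$, the lowest margin gives the right order for the overcharge. From $2/3$ upward it understates the overcharge by a factor of order $\sqrt n$ and, with probability tending to one, points to the wrong firm.

Section 2 describes the market, Section 3 derives the results, and Section 4 offers closing remarks. Two appendices treat even spacing and flexible market shares.

\section{Model}

The firms in $N=\{1,\ldots,n\}$, $n\geq3$, set prices simultaneously in each of infinitely many periods. They observe past prices and discount by $\delta\in(0,1)$. A unit mass of consumers has tastes $\theta$ uniform on $[\underline\theta,\overline\theta]\subset\mathbb R_{++}$, with units chosen so that $\overline\theta-\underline\theta=1$. A consumer buys at most one item. She obtains $\theta v_i-p_i$ from firm $i$ and zero from not buying.

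The qualities $v_1<\cdots<v_n$ are the order statistics of $n$ independent draws from a distribution $G$ on $[\underline v,\overline v]\subset\mathbb R_{++}$, whose density is bounded above and away from zero. They are drawn once, before play, and are publicly known. Firm $i$ has unit cost $c_i=c(v_i)$, where $c$ is twice continuously differentiable on $[\underline v,\overline v]$ and
\begin{equation}
c''>0,\qquad c'(\underline v)=\underline\theta,\qquad c'(\overline v)=\overline\theta,\qquad 0<c(\underline v)<\underline\theta\,\underline v. \label{cost}
\end{equation}
An example is $c(v)=v^2/2$ with tastes and qualities in $[1,2]$.

We write $A\lesssim B$ if $A\leq CB$ for a constant $C$ that depends only on $c$ and $G$, and $A\asymp B$ if also $B\lesssim A$. For sequences, $\alpha_n\ll\beta_n$ means $\alpha_n/\beta_n\to0$. A random variable $X_n$ is \textit{of order} $\alpha_n$ if for every $\varepsilon>0$ there is a $C$ such that $\Pr(\alpha_n/C\leq X_n\leq C\alpha_n)\geq1-\varepsilon$ for all large $n$.

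Let $d_i=v_{i+1}-v_i$ for $0\leq i\leq n$, where $v_0=\underline v$ and $v_{n+1}=\overline v$. For $1\leq i<n$, the consumer indifferent between firms $i$ and $i+1$ is $\theta_i=(p_{i+1}-p_i)/d_i$. Put $\theta_0=\underline\theta$ and $\theta_n=\overline\theta$. If these thresholds increase and the market is covered, firm $i$ sells $\theta_i-\theta_{i-1}$. Let $e_i$ denote its sales when all firms price at cost. At these prices, \eqref{cost} and Taylor's theorem give $\theta_i-c'(v_i)\asymp d_i$ and $c'(v_i)-\theta_{i-1}\asymp d_{i-1}$. Hence
\begin{equation}
e_i\asymp d_{i-1}+d_i. \label{eff}
\end{equation}

Let $k_i$ be the sum of $1/|v_i-v_j|$ over the one or two neighbors $j\in N$ of firm $i$. The diversion ratios are $P_{ij}=1/(k_i|v_i-v_j|)$ for neighbors and $P_{ij}=0$ otherwise. Each row of $P$ sums to one, and
\begin{equation}
P_{i,i-1}=\frac{d_i}{d_{i-1}+d_i},\qquad P_{i,i+1}=\frac{d_{i-1}}{d_{i-1}+d_i}\qquad(1<i<n). \label{div}
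\end{equation}
From now on $\theta_i$, $s_i=\theta_i-\theta_{i-1}$ and $m_i=p_i^*-c_i$ denote the thresholds, shares and margins at the prices $p^*$ that solve the one-shot first-order conditions $s_i=k_im_i$. Terms that refer to nonexistent firms are zero.

\begin{lemma}
The first-order conditions have a unique solution. It satisfies
\begin{gather}
2s_i=e_i+s_{i-1}P_{i-1,i}+s_{i+1}P_{i+1,i}, \label{balance}\\
\tfrac12e_i\leq s_i\leq\sum_{j\in N}2^{-|i-j|}e_j, \label{decay}
\end{gather}
and it is a Nash equilibrium whenever $\overline\Delta\equiv\underline\theta v_1-p_1^*\geq0$.
\end{lemma}

\begin{proof}
The definition of the thresholds gives $s_i=e_i+m_{i-1}/d_{i-1}+m_{i+1}/d_i-k_im_i$. Substituting $m_j=s_j/k_j$ yields \eqref{balance}, or $2s=e+sP$ in row vectors. The unique solution is $s=\sum_{h\geq0}2^{-h-1}eP^h$. Since $(P^h)_{ji}\in[0,1]$ vanishes for $h<|i-j|$, we obtain \eqref{decay}.\footnote{Influence that decays with distance is a known feature of localized price competition; see Vogel (2008).} In particular, all shares are positive. If $\overline\Delta\geq0$, the market is covered. A firm that charges $p_i^*-t$, with $t$ of either sign, sells at most $\max\{0,k_i(m_i+t)\}$. It therefore earns at most $k_im_i^2=m_is_i$.
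\end{proof}

Since $m_i\leq\max_jd_j\to0$, we have $\overline\Delta\to\underline\theta\,\underline v-c(\underline v)>0$ in probability. We disregard the event $\overline\Delta\leq0$, whose probability vanishes.

\section{Sustainability of Collusion}

As Bos and Marini (2019) observe, keeping shares fixed in a covered market means charging $p_i^c=p_i^*+\Delta$ for a common overcharge $\Delta\in[0,\overline\Delta]$. Industry profit then rises by $\Delta$. We call $\Delta=\overline\Delta$ \textit{full collusion}. Let $\pi_i^c$, $\pi_i^d$ and $\pi_i^*$ be the collusive, deviation and Nash profits. With permanent reversion to $p^*$, the incentive compatibility constraint (ICC) of firm $i$ is
\[
\pi_i^d-\pi_i^c\leq\rho\,(\pi_i^c-\pi_i^*),\qquad\text{where }\rho\equiv\frac{\delta}{1-\delta}.
\]

The demand bound in the proof of Lemma 1 shows that raising one's price does not pay. Let $q_i(t)$ be the additional sales that a unilateral price cut $t\geq0$ brings in a covered market. This function is nondecreasing, does not depend on $\Delta$, and satisfies $q_i(t)\leq k_it$. The ICC becomes
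\begin{equation}
(m_i+\Delta-t)\,q_i(t)-ts_i\leq\rho\Delta s_i\qquad\text{for all }t\geq0. \label{ICC}
\end{equation}
Each of these inequalities is affine in $\Delta$ and holds at $\Delta=0$. So \eqref{ICC} holds exactly up to some level $\Delta_i\leq\infty$, which is nondecreasing in $\delta$. The largest sustainable overcharge is
\[
\Delta^*=\min\{\overline\Delta,\Delta_1,\ldots,\Delta_n\}.
\]

We first bound $\Delta_i$ on an arbitrary ladder. Let $r_i$ be the quality distance from firm $i$ to its \textit{second} closest rival.

\begin{proposition}
For every realization of the qualities and every $i\in N$:
\begin{enumerate}
\item[(a)] $\Delta_i\geq4\rho m_i$.
\item[(b)] If $q_i(\Delta)\leq\rho s_i$, then $\Delta_i\geq\Delta$.
\item[(c)] If $\delta\geq2/3$, then $\Delta_i\geq\rho s_ir_i/2$.
\item[(d)] If $j>i$, $\eta>0$ and $s_{i+1}+\cdots+s_j\geq(1+\eta)\rho s_i$, then
\[
\Delta_i\leq\frac{(1+\eta)(1+\eta+1/\rho)}{\eta}\,\rho s_i(v_j-v_i).
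\]
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that \eqref{ICC} fails at $\Delta$. Since $m_iq_i(t)\leq ts_i$, there is a $t\in(0,\Delta)$ with
\begin{equation}
(\Delta-t)\,q_i(t)>\rho\Delta s_i. \label{fail}
\end{equation}
The left side is at most $k_i\Delta^2/4$ and at most $\Delta q_i(\Delta)$. This proves (a) and (b).

For (c), let $i+1$ be a closest rival; the other case is symmetric. If $i+2\leq n$, a customer of the deviator must prefer it to firm $i+2$. Her taste is thus at most
\[
\frac{d_i\theta_i+d_{i+1}\theta_{i+1}+t}{d_i+d_{i+1}}\leq\theta_i+s_{i+1}P_{i+1,i}+\frac{t}{r_i}.
\]
The final bound also holds if $i+1=n$, because $P_{n,n-1}=1$. The deviator's lower threshold falls by at most $t/r_i$. By \eqref{balance}, $s_{i+1}P_{i+1,i}<2s_i$, so
\begin{equation}
q_i(t)<2s_i+2t/r_i. \label{triple}
\end{equation}
When $\delta\geq2/3$ we have $2\leq\rho$, and \eqref{fail} gives $2(\Delta-t)/r_i>\rho s_i$. This proves (c).

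For (d), put $y=(1+\eta)\rho s_i$ and $t=y(v_j-v_i)$. A consumer $\theta\in(\theta_i,\theta_i+y)$ buys from some firm $h$ with $i<h\leq j$. She prefers it to firm $i$ by $\sum_{l=i}^{h-1}d_l(\theta-\theta_l)<t$. Hence $q_i(t)\geq y$. For $\Delta\geq t$, the left side of \eqref{ICC} is then at least $(\Delta-t)y-ts_i$. This exceeds $\rho\Delta s_i$ once $\Delta>t(1+\eta+1/\rho)/\eta$.
\end{proof}

The bound $4\rho m_i$ in (a) is the overcharge implied by the critical discount factor of Bos and Marini (2019). It vanishes when a single rival comes close, whereas the bound in (c) does not. The main result shows how much this matters.

\begin{proposition}
As $n\to\infty$, the smallest competitive share is of order $n^{-7/6}$ and the smallest competitive margin is of order $n^{-3}$. Moreover, the following holds, where $\delta$ may depend on $n$ in (ii)--(iv).
\begin{enumerate}
\item[(i)] If $\delta\in(0,2/3)$ is fixed, then $\Delta^*$ is of order $n^{-3}$.
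\item[(ii)] If $\delta\geq2/3$ and $1-\delta\gg n^{-1/6}$, then $\Delta^*$ is of order $n^{-5/2}(1-\delta)^{-2}$.
\item[(iii)] If $n^{-7/6}\ll1-\delta\ll n^{-1/6}$, then $\Delta^*$ is of order $n^{-7/3}(1-\delta)^{-2}$.
\item[(iv)] If $1-\delta\ll n^{-7/6}$, then $\Delta^*=\overline\Delta$ with probability tending to one.
\end{enumerate}
\end{proposition}

\begin{proof}
Throughout the proof, measure qualities, tastes and sales in units of $1/n$, and prices in units of $1/n^2$. Equations \eqref{eff}--\eqref{decay} and Proposition 1 are unaffected, and total sales equal $n$. We must show that $\min_is_i$ is of order $n^{-1/6}$, that $\min_im_i$ is of order $n^{-1}$, and that $\min_i\Delta_i$ is of order
\[
n^{-1},\qquad\rho^2n^{-1/2},\qquad\rho^2n^{-1/3}
\]
in cases (i), (ii) and (iii), respectively. These three rates are $o(n^2)$, so the cap $\overline\Delta$ plays no role there.

Let $(\xi_h)_{h\in\mathbb Z}$ be independent standard exponential variables. By the usual representation of spacings (Pyke, 1965), we may take $G(v_i)=(\xi_0+\cdots+\xi_{i-1})/(\xi_0+\cdots+\xi_n)$. The event $\mathcal A=\{n/2\leq\xi_0+\cdots+\xi_n\leq2n\}$ has probability tending to one. All statements about the market below are made on $\mathcal A$, and events concerning the market are tacitly intersected with $\mathcal A$. By \eqref{eff} and \eqref{decay},
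\begin{equation}
d_j\asymp\xi_j,\qquad e_j\asymp\xi_{j-1}+\xi_j,\qquad\xi_{j-1}+\xi_j\lesssim s_j\lesssim\sum_h2^{-|j-h|}\xi_h. \label{basic}
\end{equation}
The \textit{window} of firm $i$ consists of the vectors $a=(\xi_i,\xi_{i+1},\xi_{i+2},\xi_{i+3})$ and $b=(\xi_{i-1},\xi_{i-2},\xi_{i-3},\xi_{i-4})$. Let $W$ be one plus the sum of these eight variables. Call $i$ \textit{inner} if $5\leq i\leq n-4$.

\medskip
\noindent\textit{Step 1: Small shares are rare.} Let $i$ be inner, and let $Y>0$ be a random variable independent of its window. We claim that, for all $\sigma,x>0$,
\begin{align}
\Pr(s_i\leq\sigma WY)&\lesssim\sigma^6\,\mathbb E[Y^6], \label{six}\\
\Pr(s_i\leq\sigma WY,\ s_ir_i\leq x)&\lesssim x^2\sigma^2\,\mathbb E[Y^2], \label{two}\\
\Pr(m_i\leq x)&\lesssim x. \label{one}
\end{align}

For $j\leq n-2$, equations \eqref{div}--\eqref{decay} give
\begin{equation}
2s_j\geq e_j+\tfrac12e_{j+1}P_{j+1,j}\gtrsim\xi_j+\xi_{j+1}. \label{side}
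\end{equation}
Define
\[
R(a)=a_1+a_2+\min\Big\{a_3,\ \frac{a_2(a_3+a_4)}{a_1+a_2}\Big\}.
\]
Then $s_i\gtrsim R(a)$. If $a_3\leq a_2$, this follows from \eqref{side} with $j=i$. If $a_3>a_2$, then $P_{i+2,i+1}\gtrsim1$, and \eqref{balance} together with \eqref{side} for $j=i+2$ gives the additional bound
\[
4s_i\geq s_{i+2}P_{i+2,i+1}P_{i+1,i}\gtrsim(a_3+a_4)\frac{a_2}{a_1+a_2}.
\]
By symmetry, $s_i\gtrsim R(b)$ as well.

If $R(a)\leq u$ and $a_1+a_2\leq w$, then either $a_3\leq u$ or $a_2\leq wu/(a_3+a_4)$. The function $1/(a_3+a_4)$ is integrable on the unit square. Therefore
\begin{equation}
\operatorname{vol}\{a\in[0,1]^4:\ a_1\leq r,\ a_1+a_2\leq w,\ R(a)\leq u\}\lesssim rwu. \label{vol}
\end{equation}
Since $R(a)\geq a_1+a_2$, the set $\{R\leq u\}$ in the unit cube has volume $\lesssim u^3$. Its part with $a_1\leq r$ has volume $\lesssim ru^2$. Its part with $a_1+a_2\leq r$ has volume $\lesssim r^2u$.

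The vector $(a,b)/W$ lies in $[0,1]^8$. By a change of variables, its density on its support is $W^9\exp(1-W)$, which is bounded. Also, $R$ is homogeneous of degree one, and
\[
r_i\gtrsim T\equiv\min\{a_1+a_2,\ b_1+b_2,\ \max(a_1,b_1)\}.
\]
Put $S=\max\{R(a),R(b)\}$, so that $s_i\gtrsim S$. The volume bounds yield
\begin{equation}
\Pr(S\leq uW)\lesssim u^6,\qquad\Pr(S\leq uW,\ T\leq rW)\lesssim r^2u\cdot u^3+(ru^2)^2\lesssim r^2u^4. \label{ST}
\end{equation}
These events involve only the window, so we may condition on $Y$. The first bound gives \eqref{six}.

For \eqref{two}, let $u_h=2^{-h}\sigma Y$. On the event in question there is an $h\geq0$ with $u_h/2<s_i/W\leq u_h$. As $W\geq1$, we then have $S\lesssim u_hW$ and $T\lesssim(x/u_h)W$. By \eqref{ST}, the conditional probability is $\lesssim\sum_hx^2u_h^2\lesssim x^2\sigma^2Y^2$.

Finally, $m_i\geq\frac12s_i\min\{d_{i-1},d_i\}\gtrsim\min\{a_1(b_1+b_2),\,b_1(a_1+a_2)\}$. This gives \eqref{one}, because $\mathbb E[1/(b_1+b_2)]=1$.

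\medskip
\noindent\textit{Step 2: The reach of a price cut.} We claim that, for every $i\in N$ and $z\geq1$, there is a $Y\geq1$ independent of the window of $i$ such that
\begin{equation}
q_i(z)\leq\sqrt z\,WY\qquad\text{and}\qquad\mathbb E[Y^6]\lesssim1. \label{reach}
\end{equation}
Put $l=\lceil\sqrt z\rceil+20$. If $i+l\leq n$, a customer of the deviator must prefer it to firm $i+l$, so her taste is at most $\theta_{i+l-1}+z/(v_{i+l}-v_i)$. If $i+l>n$, the deviator gains at most $\sum_{j>i}s_j$ from above. The same reasoning applies below. Hence
\begin{equation}
q_i(z)\lesssim\sum_{|j-i|<l}s_j+\frac z{\Gamma^+}+\frac z{\Gamma^-}, \label{reach2}
\end{equation}
where $\Gamma^+=\xi_{i+4}+\cdots+\xi_{i+l-1}$ and $\Gamma^-=\xi_{i-l}+\cdots+\xi_{i-5}$. Both are independent of the window, and $\mathbb E[(\Gamma^\pm)^{-6}]=1/[(l-5)\cdots(l-10)]\lesssim l^{-6}$.

By \eqref{basic}, the sum in \eqref{reach2} is $\lesssim\sum_hw_h\xi_h$, with deterministic weights $w_h\in[0,3]$ of total at most $6l$. The window contributes at most $3W$ to $\sum_hw_h\xi_h$. The remainder $X$ satisfies $\mathbb E[X^6]\lesssim l^6$ by Minkowski's inequality. Since $l\asymp\sqrt z$, a large constant multiple of $1+(X+z/\Gamma^++z/\Gamma^-)/\sqrt z$ serves as $Y$.

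\medskip
\noindent\textit{Step 3: Lower bounds.} By \eqref{basic}, the shares and margins of the eight firms that are not inner are bounded away from zero in probability. Fix $\varepsilon>0$. Summing \eqref{six} with $Y=1$, and \eqref{one}, over the inner firms gives
\[
\Pr(\min_is_i\leq\varepsilon n^{-1/6})\lesssim\varepsilon^6+o(1),\qquad\Pr(\min_im_i\leq\varepsilon n^{-1})\lesssim\varepsilon+o(1).
\]
The second bound and Proposition 1(a) give the lower bound in (i). In case (iv), the first bound shows that $\rho\min_is_i\geq n$ with probability tending to one. Since $q_i\leq n$, Proposition 1(b) then makes every $\Delta_i$ infinite. This proves (iv).

In case (ii), let $z=\varepsilon\rho^2n^{-1/2}$, which tends to zero. Suppose $\Delta_i<z\leq1$. Proposition 1(b) and \eqref{reach} give $\rho s_i<q_i(1)\leq WY$, and Proposition 1(c) gives $s_ir_i\leq2z/\rho$. For an inner firm, \eqref{two} bounds the probability of this by a multiple of $z^2/\rho^4=\varepsilon^2/n$. For the other eight firms the probability vanishes by Proposition 1(a). Thus $\Pr(\min_i\Delta_i<z)\lesssim\varepsilon^2+o(1)$.

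In case (iii), let $z=\varepsilon\rho^2n^{-1/3}$, which tends to infinity. If $\Delta_i<z$, then Proposition 1(b) and \eqref{reach} give $s_i\leq\sqrt\varepsilon\,n^{-1/6}WY$. For an inner firm this has probability $\lesssim\varepsilon^3/n$ by \eqref{six}. For the other eight the probability vanishes, because $WY$ is bounded in probability. Thus $\Pr(\min_i\Delta_i<z)\lesssim\varepsilon^3+o(1)$.

\medskip
\noindent\textit{Step 4: Finding a given pattern.} For every $\varepsilon>0$ there are constants $M,K\geq1$ with the following property. If $n$ is large and $B\subset[0,2]^5$ is any box of volume $M/n$, then with probability at least $1-\varepsilon$ some firm $i$ with $5\leq i\leq n/2$ satisfies
\begin{equation}
(\xi_{i-2},\ldots,\xi_{i+2})\in B\qquad\text{and}\qquad s_{i-1},s_{i+1}\leq K. \label{pattern}
\end{equation}

To see this, inspect $i=5,10,15,\ldots$ up to $n/2$, and stop at the first block that lies in $B$. The blocks are independent, and each lies in $B$ with probability at least $\exp(-10)M/n$. For large $M$, the search therefore fails with probability below $\varepsilon/3$.

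Now condition on stopping at $i$. Later variables remain independent standard exponentials. Those in the block are at most $2$. Each earlier block is conditioned to avoid $B$, an event of probability at least $\exp(-2)$. So every $\xi_h$ has conditional mean at most $\exp(2)$. Markov's inequality for $\sum_h2^{-|i-h|}\xi_h$, combined with \eqref{basic}, supplies a $K$ that does not depend on $B$.

\medskip
\noindent\textit{Step 5: Upper bounds.} Fix $\varepsilon$, $M$ and $K$ as in Step 4. Constants in $O(\cdot)$ may depend on these and, in case (i), on $\delta$. For $0<x\leq\sigma\leq1$, consider the boxes
\begin{align*}
B_1&=[0,\sigma^2]\times[\sigma,2\sigma]\times[0,x]\times[1,2]\times[1,2],\\
B_2&=[0,\sigma^2]\times[\sigma,2\sigma]\times[x,2x]\times[0,\sigma x]\times[1,2].
\end{align*}
Their volumes are $\sigma^3x$ and $\sigma^4x^2$. Suppose that \eqref{pattern} holds. For either box, $e_i\lesssim\sigma$ and $P_{i-1,i}\lesssim\sigma$. For $B_1$ we also have $s_{i+1}\gtrsim1$. For $B_2$ we also have $P_{i+1,i}\lesssim\sigma$ and $s_{i+2}\gtrsim1$. By \eqref{balance}, there is thus a constant $C\geq1$, depending only on $c$ and $G$, such that
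\begin{align}
2s_i&\leq(1+CK\sigma)\,s_{i+1}&&\text{for }B_1, \label{B1}\\
s_i&\leq CK\sigma\quad\text{and}\quad s_{i+2}\geq1/C&&\text{for }B_2. \label{B2}
\end{align}

In case (i) we have $\rho<2$, so there is an $\eta\in(0,1)$ with $(1+\eta)^2\rho\leq2$. Use $B_1$ with $\sigma=\eta/(CK)$ and $x=M/(n\sigma^3)$. By \eqref{B1}, $s_{i+1}\geq(1+\eta)\rho s_i$ and $s_i\leq K$. Proposition 1(d) with $j=i+1$ gives $\Delta_i=O(d_i)=O(1/n)$. Likewise, $m_i\leq s_id_i=O(1/n)$, which bounds the smallest margin.

In case (ii), use $B_2$ with $\sigma=1/(2C^2K\rho)$ and $x=\sigma^{-2}\sqrt{M/n}$. Since $\rho\ll n^{1/6}$, we have $x\leq\sigma$ for large $n$. By \eqref{B2}, $2\rho s_i\leq1/C\leq s_{i+2}$. Proposition 1(d) with $\eta=1$ and $j=i+2$ gives
\[
\Delta_i\leq5\rho s_i(d_i+d_{i+1})=O(x)=O(\rho^2n^{-1/2}).
\]

Finally, use $B_2$ with $x=\sigma=(M/n)^{1/6}$. Then $s_i=O(n^{-1/6})$, which bounds the smallest share. In case (iii), put $l=\lceil L\rho\sigma\rceil$ for a constant $L$, so that $1\ll l\ll n$. The variables after the selected block are independent exponentials. Hence $l/2\leq\xi_i+\cdots+\xi_{i+l-1}\leq2l$ outside an event of vanishing probability. Then $v_{i+l}-v_i\lesssim l$, and $s_{i+1}+\cdots+s_{i+l}\gtrsim l$ by \eqref{basic}. If $L$ is large enough, \eqref{B2} shows that this sum exceeds $2\rho s_i$. Proposition 1(d) with $\eta=1$ and $j=i+l$ gives $\Delta_i=O(\rho\sigma l)=O(\rho^2n^{-1/3})$.
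\end{proof}

The patterns in Step 5 explain the two jumps. An impatient firm is tempted by a single rival of almost the same quality. The closest such pair is about $n^{-2}$ apart, against a typical gap of $n^{-1}$. By \eqref{triple}, a tiny price cut against that rival can at best about triple the firm's sales. This is no longer worthwhile once $1-\delta\leq1/3$.

From then on the threat comes from a small firm that can cheaply displace two rivals, and such clusters are rarer. Even the smallest firm, however, has about $n^{-1/6}$ times the average share. When $1-\delta$ falls well below that level, displacing a few ordinary rivals no longer suffices, and a cheater must cut deeply enough to displace many.

Three consequences follow. Let $\overline\delta=\inf\{\delta:\Delta^*=\overline\Delta\}$ be the critical discount factor for full collusion.

\begin{corollary}
As $n\to\infty$:
\begin{enumerate}
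\item[(a)] $1-\overline\delta$ is of order $n^{-7/6}$.
\item[(b)] The ratio of cartel profit to competitive industry profit tends in probability to one if $1-\delta\gg n^{-1/6}$, and to infinity if $1-\delta\ll n^{-1/6}$.
\item[(c)] For fixed $\delta\geq2/3$, the ratio $\Delta^*/\min_im_i$ is of order $\sqrt n$. With probability tending to one, no firm with the lowest margin has the lowest $\Delta_i$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $1\ll\omega_n\ll n$. By parts (iii) and (iv) of Proposition 2, $n^{7/6}(1-\overline\delta)$ lies in $[1/\omega_n,\omega_n]$ with probability tending to one. Since $\omega_n$ may grow arbitrarily slowly, the claim follows.

(b) In the original units, $\min\{d_{i-1},d_i\}^3\lesssim m_is_i\leq s_i^2(d_{i-1}+d_i)$. Apply \eqref{basic}, with the law of large numbers on the left and Markov's inequality on the right. This shows that $\sum_im_is_i$ is of order $n^{-2}$. The cartel adds $\Delta^*$ to it. Now use parts (ii) and (iii) of Proposition 2 and the monotonicity of $\Delta^*$ in $\delta$.

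(c) The first statement is immediate. For the second, use the units of the preceding proof. Suppose that firm $i$ minimizes both $m_i$ and $\Delta_i$. Then $nm_i$, $\sqrt n\,s_ir_i$ and $n^{-1/6}/s_i$ are bounded in probability, by Proposition 2 and Proposition 1(c). So its closest rival is within $O(n^{-5/6})$ and its second closest within $O(n^{-1/3})$, in probability. Outside an event of vanishing probability, there would be two adjacent gaps below $n^{-3/4}$ and $n^{-3/10}$, respectively. The probability that any such pair of gaps exists is $\lesssim n\cdot n^{-3/4}n^{-3/10}\to0$.
\end{proof}

Both irregular spacing and the sharing rule are needed for these rates. Appendix 1 shows that even spacing gives an overcharge of order $n^{-2}$ at any fixed $\delta$, and permits full collusion when $1-\delta$ is a small multiple of $1/n$. Appendix 2 shows that a cartel on a random ladder can obtain gains of these same orders if it lets market shares move.

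\section{Conclusion}

A cartel that freezes market shares passes the weakness of one member on to the entire market. In the model studied here, its gain at a fixed discount factor is a vanishing fraction of competitive profit. That fraction is of order $1/n$ below $\delta=2/3$ and of order $1/\sqrt n$ from there on, although a cartel with flexible shares keeps it bounded away from zero. These results concern orders of magnitude and take qualities as given. They leave open the limiting distributions and the behavior inside the transition windows.

\section{Appendix 1: Evenly Spaced Qualities}

\begin{proposition}
Suppose that $d_0=\cdots=d_n$ and that $\delta\geq\delta_0>0$. For large $n$, $\Delta^*$ lies between two positive multiples of $\min\{1,n^{-2}(1-\delta)^{-2}\}$ that depend only on $c$ and $\delta_0$.
\end{proposition}

\begin{proof}
Use the units of the proof of Proposition 2, and let constants depend on $\delta_0$. The estimates \eqref{basic} and \eqref{reach2} hold with every $\xi_h$ equal to one. Hence $s_i\asymp m_i\asymp1$, and $q_i(z)\lesssim\sqrt z$ for $z\geq1$.

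For a small constant $\kappa>0$, Proposition 1(b) gives $\Delta_i\geq\kappa\rho^2$ whenever $\kappa\rho^2\geq1$. Otherwise Proposition 1(a) gives $\Delta_i\gtrsim\rho\gtrsim\rho^2$. Conversely, let $j=1+\lceil L\rho\rceil$ for a large constant $L$. If $j\leq n$, Proposition 1(d) with $\eta=1$ gives $\Delta_1\lesssim\rho^2$. If $j>n$, then $\overline\Delta\asymp n^2\lesssim\rho^2$. Thus $\Delta^*\asymp\min\{n^2,\rho^2\}$, which is the claim.
\end{proof}

\section{Appendix 2: Flexible Market Shares}

Now let the cartel choose any stationary prices that keep the market covered, again with Nash reversion and without side payments. We use the original units and put $V=\overline v-\underline v$.

\begin{proposition}
\begin{enumerate}
\item[(a)] On any ladder with $\overline\Delta>0$, let $0<\eta\leq\min\{1/2,\overline\Delta/(4V)\}$. There are prices, each within $\eta V$ of $p_i^*+\overline\Delta$, that yield the shares $(1-\eta)s_i+\eta/n$ and are sustainable whenever $\rho\geq2n\overline\theta\,\overline v/(\eta\overline\Delta)$.
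\item[(b)] On the random ladder, for each fixed $\delta\in(0,1)$ there is a $\kappa>0$ such that, with probability tending to one, some sustainable prices raise industry profit by at least $\kappa n^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The thresholds $\theta_j'$ that yield the stated shares differ from $\theta_j$ by at most $\eta$. Set $p_i=p_1^*+\overline\Delta+\sum_{1\leq j<i}\theta_j'd_j$. The market is covered, and $|p_i-p_i^*-\overline\Delta|\leq\eta V\leq\overline\Delta/4$. Since $m_i\leq V$,
\[
\pi_i^c-\pi_i^*\geq\Big(m_i+\frac{\overline\Delta}2\Big)\Big((1-\eta)s_i+\frac\eta n\Big)-m_is_i\geq\frac{\eta\overline\Delta}{2n}.
\]
No deviation earns more than $\overline\theta\,\overline v$, so the ICC holds.

(b) Let $J$ be the set of $j\in\{2,\ldots,n-2\}$ with $d_j<\min\{d_{j-1},d_{j+1}\}$. The pairs $\{j,j+1\}$, $j\in J$, are disjoint. On each pair put $u_j=u_{j+1}=\frac\delta2\min\{m_j,m_{j+1}\}$, and put $u_i=0$ elsewhere. Define the column vectors $x=\sum_{h\geq0}2^{-h}P^hu$ and $y=Px$. Then $x=y/2+u$. Also $y\geq Pu\geq u/2$, because diversion ratios within a pair exceed $1/2$.

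Since $x_1\leq\max_im_i\to0$, the prices $p^*+x$ cover the market with probability tending to one. Firm $i$ then has margin $m_i+y_i/2+u_i$ and sales $k_i(m_i+y_i/2-u_i)>0$. With $\widehat\pi_i=k_i(m_i+y_i/2)^2$, we have $\pi_i^c=\widehat\pi_i-k_iu_i^2$. The linear bound on demand gives $\pi_i^d\leq\widehat\pi_i$. Moreover, $u_i\leq\delta m_i/2$ and $u_i\leq2y_i$ imply
\[
k_iu_i^2\leq\delta s_iy_i\leq\delta(\widehat\pi_i-\pi_i^*).
\]
Hence $\pi_i^c\geq(1-\delta)\widehat\pi_i+\delta\pi_i^*$, so the ICC holds, and $\pi_i^c-\pi_i^*\geq(1-\delta)s_iu_i/2\geq0$.

For $j\in J$ we have $s_j,s_{j+1}\gtrsim d_j$ and $m_j,m_{j+1}\gtrsim d_j^2$. The gain of firm $j$ is therefore $\gtrsim\delta(1-\delta)d_j^3$. On $\mathcal A$, the set $J$ contains every $j\in\{2,\ldots,n-2\}$ for which $\xi_j\in[1,2]$ and both $\xi_{j-1}$ and $\xi_{j+1}$ exceed a suitable constant. By the law of large numbers, a positive fraction of all indices qualify. Each of them has $d_j\gtrsim1/n$, which completes the proof.
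\end{proof}

\begin{thebibliography}{99}
\bibitem{BCM} Bos, Iwan, Berardino Cesi and Marco A. Marini (2025), ``Cartel Stability with Quality-Anchored Buyers,'' MPRA Paper 125064.

\bibitem{BM19} Bos, Iwan and Marco A. Marini (2019), ``Cartel Stability under Quality Differentiation,'' \textit{Economics Letters}, 174, 70-73. arXiv:1812.10293.

\bibitem{BM22} Bos, Iwan and Marco A. Marini (2022), ``Collusion in Quality-Segmented Markets,'' \textit{Journal of Public Economic Theory}, 24(2), 293-323.

\bibitem{BMS} Bos, Iwan, Marco A. Marini and Riccardo D. Saulle (2020), ``Cartel Formation with Quality Differentiation,'' \textit{Mathematical Social Sciences}, 106, 36-50.

\bibitem{Ch} Chang, Myong-Hun (1991), ``The Effects of Product Differentiation on Collusive Pricing,'' \textit{International Journal of Industrial Organization}, 9(3), 453-469.

\bibitem{Ga} Gabaix, Xavier, David Laibson, Deyuan Li, Hongyi Li, Sidney Resnick and Casper G. de Vries (2016), ``The Impact of Competition on Prices with Numerous Firms,'' \textit{Journal of Economic Theory}, 165, 1-24.

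\bibitem{Ha} H\"{a}ckner, Jonas (1994), ``Collusive Pricing in Markets for Vertically Differentiated Products,'' \textit{International Journal of Industrial Organization}, 12(2), 155-177.

\bibitem{Ku} K\"{u}hn, Kai-Uwe (2012), ``How Market Fragmentation Can Facilitate Collusion,'' \textit{Journal of the European Economic Association}, 10(5), 1116-1140.

\bibitem{MR} Mussa, Michael and Sherwin Rosen (1978), ``Monopoly and Product Quality,'' \textit{Journal of Economic Theory}, 18(2), 301-317.

\bibitem{Py} Pyke, Ronald (1965), ``Spacings,'' \textit{Journal of the Royal Statistical Society, Series B}, 27(3), 395-449.

\bibitem{Sy} Symeonidis, George (1999), ``Cartel Stability in Advertising-Intensive and R\&D-Intensive Industries,'' \textit{Economics Letters}, 62, 121-129.

\bibitem{Ti} Tirole, Jean (1988), \textit{The Theory of Industrial Organization}. MIT Press, Cambridge, Massachusetts.

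\bibitem{Va} Vasconcelos, Helder (2005), ``Tacit Collusion, Cost Asymmetries, and Mergers,'' \textit{RAND Journal of Economics}, 36(1), 39-62.

\bibitem{Vo} Vogel, Jonathan (2008), ``Spatial Competition with Heterogeneous Firms,'' \textit{Journal of Political Economy}, 116(3), 423-466.
\end{thebibliography}
\end{document}
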